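\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\Qs}{\mathsf{Q}^{s}}
\newcommand{\Qb}{\mathsf{Q}^{\mathrm{be}}}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Sparsity-dependent Query Complexity of\\ All Basis-independent Matrix Problems}
\author{Claude}
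\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for linear algebra usually receive their input matrix through sparse-matrix oracles or through a block encoding.
Lower bounds are much easier to prove in the second model, but they do not automatically apply to the first, where entries can be read digit by digit.
Tight bounds in the sparsity $s$ have therefore been obtained one problem at a time.
We show that the two models are equivalent, at the rate of $\sqrt{s}$ sparse queries per block-encoding query, for every problem that is stable under change of basis, padding and small perturbations.
Our main theorem converts an algorithm making $T$ sparse queries into one making $O(T/\sqrt{s}+\log(1/\eta))$ block-encoding queries, with additional error $\eta$, and the new algorithm also works on dense matrices.
Here $s$ exceeds a constant, and the input vector is prepared by an oracle that may be called any dimension-independent number of times.
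As consequences, we characterize the sparse query complexity of applying a matrix function by a bounded approximate degree, and that of estimating $\bra{b}F(A)\ket{b}$ by the operator modulus of continuity of $F$.
For the absolute value, the latter complexity is $\Theta(\sqrt{s}\,\epsilon^{-1}\log\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}

The query complexity of a matrix problem depends on how the matrix is supplied.
In the \emph{sparse access} model, an algorithm asks for the positions and the binary digits of the at most $s$ non-zero entries in a row or column of $A$.
In the \emph{block-encoding} model, it applies a unitary that contains a multiple of $A$ as a submatrix.
Nearby matrices have nearby block encodings, and amplitudes are polynomials in the oracle, so lower bounds in the second model often take a few lines.
These arguments fail for sparse access, where one query can distinguish two arbitrarily close matrices.

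Sparse lower bounds have instead been proved by encoding a Boolean problem in a matrix designed for the task.
For the quantum linear system (QLS) problem~\cite{HHL} with condition number $\kappa$ and error $\epsilon$, Mori, Kikuchi, Benedetti and Rosenkranz~\cite{Mori} gave the bound $\Omega(\kappa\sqrt{s})$ in this way.
The joint bound $\Theta(\kappa\sqrt{s}\log(1/\epsilon))$ has since been established~\cite{Patel,BHK,BRSL}.
Further constructions handle positive-definite systems~\cite{OD,DF} and ground states~\cite{PatelGS}, and algorithms with $\sqrt{s}$ scaling are now known for several other tasks~\cite{BRSL,LiWang,Low,An}.
For a general matrix function, Montanaro and Shao~\cite{MS} proved that estimating an entry costs at least the approximate degree of the function.
As Mori et al.\ point out, that method gives no dependence on $s$.
To our knowledge, no general principle has been available for determining the role of sparsity.

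We provide such a principle.
Let $\Qs$ and $\Qb$ be the query complexities in the two models, with a subscript $\eta$ when an additional error $\eta$ is tolerated.
For every problem that is basis-independent in the sense of Definition~\ref{def:invariant}, and every $s$ above a constant, we prove
\begin{align}
\label{eq:main}
\frac{\Qs_\eta}{\sqrt{s}}=O\Big(\Qb+\log\frac1\eta\Big),
\qquad
\Qb_\eta=O\Big(\frac{\Qs}{\sqrt{s}}+\log\frac1\eta\Big).
\end{align}
The first relation is a short application of recent techniques~\cite{BHK,Low}.
The second is our main result.
It turns any block-encoding lower bound, however it was proved and however dense its hard instances are, into a sparse lower bound that is larger by a factor of $\sqrt{s}$.
The error enters only through an additive logarithm, so the transfer also applies at high precision and at small bias.
We then obtain matching upper and lower bounds for applying and for estimating general matrix functions.

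The proof hides an arbitrary matrix as an approximate direct summand of a sparse one.
We place copies of its block encoding on the edges of an expander of large girth and choose a random basis at each vertex.
The central step shows that reading all the digits of the matrix on an edge is then worth only a constant number of block-encoding queries.
We replace these dense edge matrices by permutations, and conceal each permutation at one of $\Theta(s)$ positions.
This last device is the circulant construction of Refs.~\cite{LC17,Mori}, combined with an expander as in Ref.~\cite{DF}.
Expanders were used earlier for positive-definite systems in Refs.~\cite{OD,DF}.

Section~\ref{sec:prelim} defines the models and the class of problems.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two relations in Eq.~\eqref{eq:main}.
Section~\ref{sec:functions} treats matrix functions, and Section~\ref{sec:discussion} explains why the assumptions are needed and what remains open.

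\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\ket{u_m}$ for the uniform superposition of $m$ basis states.
Density matrices are compared in trace distance, and $0<\eta\le1/2$ throughout.
A circuit implements a unitary $G$ to error $\eta$ if it maps $\ket{0}\ket{\psi}$ to within $\eta$ of $\ket{0}G\ket{\psi}$ for every state $\ket\psi$.

\begin{problem}[Matrix problem]
An instance is a pair $(A,b)$, where $A\in\C^{N\times N}$ has $\norm{A}\le1$ and $b\in\C^N$ is a unit vector.
A matrix problem $\PP$ specifies a set of allowed instances, of arbitrary dimensions, and for each of them a convex set of acceptable density matrices on $\C^c\otimes\C^N$, where $c$ is fixed.
Given an allowed instance, prepare an acceptable state.
\end{problem}

The register $\C^c$ can hold a classical answer or a success flag.
Parameters such as $\kappa$, $\epsilon$ and the success probability are part of $\PP$.

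\begin{definition}[Sparse access \cite{Mori,BHK}]
For each row $i$, let $j(i,\cdot)$ be a permutation of the column indices whose first $s$ values include the positions of all non-zero entries of that row.
Sparse access consists of the oracles
\begin{align}
\mathcal{P}^{\rm pos}_A:\ket{i,\nu}\mapsto\ket{i,j(i,\nu)},
\qquad
\mathcal{P}^{\rm val}_A:\ket{i,j,z}\mapsto\ket{i,j,z\oplus A_{i,j}},
\end{align}
and the same oracles for $A^\dag$.
The entries have finite binary expansions of known length.
\end{definition}

\begin{definition}[Block-encoding access]
The oracle is an arbitrary unitary $U\in\Un(D)$, of known dimension $D$, whose top-left $N\times N$ submatrix is $A/2$.
\end{definition}

In both models, $b$ is supplied by an arbitrary unitary $\mathcal{P}_b$ that prepares $\ket b$ from a fixed basis state.
All oracles may be inverted and controlled.
Calls to $\mathcal{P}_b$ are not counted.
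Their number may depend arbitrarily on $\PP$, $s$ and $\eta$, but must be bounded independently of the dimensions and the bit length.

Let $\Qs(\PP)$ be the least number of sparse queries that suffices, in every dimension, to solve $\PP$ on its $s$-sparse instances.
Let $\Qb(\PP)$ be the corresponding number of block-encoding queries for all allowed instances.
A subscript $\eta$ means that the output need only be within distance $\eta$ of the acceptable set.
In a fixed dimension, the algorithms with a given sequence of oracle calls form a compact set of quantum combs, each of which has a finite-dimensional realization~\cite{CDP}.
We may therefore use infinite-dimensional workspaces and take limits of algorithms.

\begin{definition}[Basis-independent problem]
\label{def:invariant}
Fix $\lambda\in[-1,1]$ and $0<\tau<1$.
Given an isometry $V$, the pair $(A,Vb)$ is a \emph{$\xi$-extension} of $(H,b)$ if
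\begin{align}
\norm{A-(VHV^\dag+A')}\le\xi,
\end{align}
where $A'$ acts on the orthogonal complement of the range of $V$ and is unitarily equivalent to the direct sum of some copies of $H$ and a matrix $Z$ with $\norm{Z-\lambda I}\le\tau$.
A \emph{decoder} is a channel that maps $V\rho V^\dag$ to $\rho$ for all $\rho$.

A problem is \emph{basis-independent} if, for every allowed $(H,b)$ and every $\eta$, there is $\xi>0$ with the following property.
Every $\xi$-extension is allowed, and every decoder takes its acceptable outputs to within $\eta$ of the acceptable set of $(H,b)$.
If the problem allows only Hermitian matrices, we consider only Hermitian $A$ and $Z$.
\end{definition}

Thus the answer must survive a change of basis, the addition of harmless directions that $b$ does not touch, and sufficiently small perturbations.
No rate of continuity is required.
For example, consider QLS with singular values in $(1/\kappa,1)$, where $\kappa\ge2$, and accept $\rho$ if $\bra{x}\rho\ket{x}\ge1-\epsilon^2$ for the normalized solution $\ket x$.
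This problem is basis-independent with $\lambda=3/4$ and $\tau=1/8$, because the solution of a $\xi$-extension tends to $V\ket{x}$ and channels do not decrease fidelity.

We need two standard families of expanders.

\begin{lemma}[Expanders \cite{LPS,Alon}]
\label{lem:expanders}
(a) For every prime $p\equiv1\pmod4$, there are Cayley graphs of arbitrarily large girth, with $p+1$ distinct generators $a_1^{\pm1},\dots,a_{(p+1)/2}^{\pm1}$, whose adjacency matrices have norm at most $2\sqrt{p}$ on the complement of the uniform vector.

(b) For every $\theta>0$ and every $m$, there is a symmetric doubly stochastic $m\times m$ matrix $E_m$ with $\norm{E_m-\ketbra{u_m}{u_m}}\le\theta$, whose sparsity is bounded in terms of $\theta$ alone.
\end{lemma}

We also use transducers~\cite{BJY}, in the analytic form developed by Low~\cite{Low}.
Let $W$ be an oracle.
Let $\mathsf S$ be a unitary on $\mathcal{H}\oplus\mathcal{L}$ that is independent of $W$, where $\mathcal L$ carries a direct sum of copies of $W$, also denoted $W$.
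For $|z|<1$, the equation
\begin{align}
\label{eq:transfer}
\mathsf S(\psi\oplus zWx)=G(z)\psi\oplus x
\end{align}
determines $x$ from $\psi$ and defines an analytic \emph{transfer function} $G$ with $\norm{G(z)}\le1$.
Call an analytic function on the unit disc \emph{realizable} if, for every $L$, it agrees modulo $z^L$ with a transfer function.
Realizable functions are also bounded by $1$.
They include the constant unitaries and are closed under direct sums and tensoring with an identity.
They are closed under products as well, by applying the two unitaries $\mathsf S$ in succession with separate spaces $\mathcal L$.

\begin{lemma}[Implementation of a transfer function {\cite[Theorem 1.1]{Low}}]
\label{lem:compile}
Let $G$ be realizable and $0<\zeta\le1/2$.
Suppose that, for every allowed oracle, $G$ continues analytically to a neighborhood of the disc $|z-1|\le\zeta$, that $\norm{G(z)}\le\e^{\alpha}$ on this disc, and that $G(1)$ is unitary.
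Then $G(1)$ can be implemented to error $\eta$ with $O((\alpha+\log(1/\eta))/\zeta)$ uses of $W$ and $\mathsf S$.
\end{lemma}

Appendix~\ref{app:compile} proves this version.
An additive logarithm of this kind was obtained earlier for time-dependent Hamiltonian simulation~\cite{CGWZ}.

\section{Upper bound from block-encoding algorithms}
\label{sec:upper}

Ref.~\cite{BHK} constructs one approximate block encoding with $O(\sqrt{s}\log(1/\eta))$ sparse queries.
Here we check that the logarithm is paid only once for a whole circuit.
The second-moment estimate in the proof is the one used in Refs.~\cite{BHK,Low}.
Define
\begin{align}
\label{eq:UA}
h(y):=\sqrt{1+\frac{y^2}{4}}-\frac y2,\qquad
\tilde A:=\begin{pmatrix}0&A\\A^\dag&0\end{pmatrix},\qquad
U_A:=\ii\,h(\ii\tilde A)\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\end{align}
The matrix $U_A$ is unitary and has top-left block $A/2$.

\begin{theorem}[Upper bound with sparsity]
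\label{thm:upper}
Any unitary circuit with $q$ calls to $U_A$ can be implemented to error $\eta$ with $O(\sqrt{s}\,(q+\log(1/\eta)))$ sparse queries to $A$.
Hence every matrix problem satisfies $\Qs_\eta(\PP)=O(\sqrt{s}\,(\Qb(\PP)+\log(1/\eta)))$.
\end{theorem}

\begin{proof}
Sparse access to $A$ gives sparse access to $\tilde A$.
Let $K$ be the Hermitian operator $\ket{i,j}\mapsto\sqrt{s}\,\tilde A_{j,i}\ket{j,i}$, conjugated by the position oracle so that it acts on the states $\ket{i,\nu}$.
For the fixed isometry $J\ket{i}:=\ket{i}\ket{u_s}$, we have
\begin{align}
\label{eq:moments}
\norm{K}\le\sqrt s,\qquad J^\dag KJ=\tilde A/\sqrt{s},\qquad J^\dag K^2J\preceq I.
\end{align}
The last inequality holds because $J^\dag K^2J$ is diagonal and its entries are the squared column norms of $\tilde A$.
The unitary $W:=(I-\ii K)(I+\ii K)^{-1}$ costs $O(1)$ queries, since its action on the span of $\ket{i,j}$ and $\ket{j,i}$ is determined by one entry.
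With $w=(1-z)/(1+z)$, put
\begin{align}
\label{eq:Y}
Y(z):=J^\dag\frac{I-zW}{I+zW}J
=\frac{\ii\tilde A}{\sqrt s}+w\,J^\dag\frac{I+K^2}{I+\ii wK}J,
\qquad
G(z):=h\big(\sqrt{s}\,Y(z)\big).
\end{align}

We first show that $G$ is realizable.
For $|a|<1$, consider the unitary $\mathsf S:\psi\oplus y\mapsto\psi'\oplus x$ given by
\begin{align}
\psi'=a\psi+\sqrt{1-|a|^2}\,J^\dag y,\qquad
x=J\big(\sqrt{1-|a|^2}\,\psi-\bar aJ^\dag y\big)-(I-JJ^\dag)y.
\end{align}
Here $x+y=J\chi$ for some $\chi$.
If $y=zWx$, then $J^\dag(x-y)=Y\chi$, and so $J^\dag y=G_0J^\dag x$ with $G_0:=(I-Y)(I+Y)^{-1}$.
The transfer function is therefore $(a+G_0)(I+\bar aG_0)^{-1}$.
Taking products, every finite Blaschke product of $G_0$ is a transfer function.

The function $h$ is analytic for $\operatorname{Re}y>0$ and for $|y|<2$.
It satisfies $1/h-h=y$, so $|h|\ne1$ on the right half-plane.
Since $0<h(1)<1$, we have $|h|<1$ there.
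Thus $G=\tilde h(G_0)$ for an analytic self-map $\tilde h$ of the unit disc.
By Carath\'eodory's theorem, any finite number of initial Taylor coefficients of $\tilde h$ can be matched by a finite Blaschke product.
Since $G_0(0)=0$, the function $G$ is realizable.

Now let $\zeta=1/(8\sqrt s)$.
For $|z-1|\le\zeta$ we have $|w|\le\zeta$, and Eqs.~\eqref{eq:moments} and~\eqref{eq:Y} give $\norm{\sqrt s\,Y-\ii\tilde A}\le2/7$.
As $9/7<2$, the power series of $h$ continues $G$ to this disc with $\norm{G}=O(1)$ and $G(1)=h(\ii\tilde A)$.
The inverse of $G(1)$ is its conjugate by $\operatorname{diag}(I,-I)$.
Substituting $G$ into every call of the circuit gives a realizable function bounded by $\e^{O(q)}$ on the disc, and Lemma~\ref{lem:compile} applies.
Any calls to $\mathcal P_b$ become part of $\mathsf S$, so their total number remains independent of the dimension.
\end{proof}

\section{Lower bound from block-encoding lower bounds}
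\label{sec:lower}

We now prove the converse, which is our main result.

\begin{theorem}[Lower bound with sparsity]
\label{thm:lower}
For every $\tau$ there are constants $s_0$ and $C$ such that every basis-independent problem with parameter $\tau$ satisfies, for all $s\ge s_0$,
\begin{align}
\Qb_\eta(\PP)\le C\Big(\frac{\Qs(\PP)}{\sqrt s}+\log\frac1\eta\Big).
\end{align}
\end{theorem}

The proof has three ingredients.
The first supplies the factor $\sqrt s$ at every error level.
It purifies the random input in the manner of Zhandry's compressed oracle~\cite{Zhandry}.

\begin{lemma}[Removal of a search problem]
\label{lem:search}
Let $\sigma=(\sigma_e)$ be a list of bit strings and $m\ge2$.
Choose independent uniform $r_e\in\Z_m$, and let $X_{e,r}$ equal $\sigma_e$ if $r=r_e$ and $0$ otherwise.
For every algorithm making $T$ queries to $X$, there is an algorithm making $O(T/\sqrt m+\log(1/\eta))$ queries to $\sigma$ that reproduces its output, averaged over the $r_e$, to within $\eta$.
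This holds for every $\sigma$ and every initial state independent of the $r_e$.
\end{lemma}

\begin{proof}
For each $e$, add a pair of registers in the state $\ket{u_m}\ket{\sigma_e}$.
A query with address $(e,r)$, whose answer register is $\ket y$ in the Hadamard basis, acts on the $e$-th pair as $I-2\ketbra rr\otimes\Pi_y$.
Here $\Pi_y$ projects on the strings having odd inner product with $y$.
Write $\ket r=\sin\gamma\ket{u_m}+\cos\gamma\ket{r^\perp}$ with $\sin\gamma=1/\sqrt m$.
The query equals
\begin{align}
\label{eq:fractional}
\e^{-\ii\gamma K}\big(I-2\ketbra{r^\perp}{r^\perp}\otimes\Pi_y\big)\e^{\ii\gamma K},
\qquad
K:=\ii\ketbra{u_m}{r^\perp}-\ii\ketbra{r^\perp}{u_m}.
\end{align}

Conjugate the computation by the unitary that, in every pair, XORs $\sigma_e$ into the second register when the first is $\ket{u_m}$.
This does not affect the state of the algorithm's own registers.
The pairs now start in $\ket{u_m}\ket0$, the middle factor of Eq.~\eqref{eq:fractional} is unchanged, and $K$ becomes $\tilde K=K\otimes\mathrm{XOR}_{\sigma_e}$.
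On the known subspace where the first register lies in the span of $\ket{u_m}$ and $\ket{r^\perp}$, the operator $\tilde K$ is a Hermitian unitary costing one query to $\sigma$.
It vanishes on the complement.

On this subspace take $W=\ii\tilde K$ and $a=\tan(\pi/4-\gamma/2)$, so that $1-a\le\gamma$.
The unitary with rows $(a,\sqrt{1-a^2})$ and $(\sqrt{1-a^2},-a)$ has transfer function
\begin{align}
G(z)=\frac{a+zW}{I+azW}=I-(1-a)\frac{I-zW}{I+azW}.
\end{align}
The eigenvalues of $W$ are $\pm\ii$, so $G(1)=\e^{\ii\gamma\tilde K}$ and $\norm{G(z)}\le1+5\gamma$ for $|z-1|\le1/2$.
Conjugation by $I-2\ketbra{u_m}{u_m}$ reverses the sign of $\tilde K$.
The whole computation is therefore the value at $z=1$ of a transfer function bounded by $\e^{10\gamma T}$ on this disc.
Lemma~\ref{lem:compile} completes the proof.
\end{proof}

The second ingredient represents dense unitaries by permutations.
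We discretize the classical action of the unitary group on Gaussian space~\cite{Janson}, and replace averaging by an expander step as in the zig-zag product~\cite{RVW}.
It is essential that $s_1$ below does not depend on $D$ or $\xi$.

\begin{lemma}[Sparse representation of unitaries]
\label{lem:gauss}
For every $0<\theta<1$ there is $s_1$ with the following property.
For all $D$ and $\xi>0$, there are a finite set $\FF$, an isometry $V_0:\C^D\to\C^\FF$, a measurable map $\phi\mapsto\hat\phi$ from $\Un(D)$ to permutation matrices on $\FF$, and an $s_1$-sparse matrix $Q$, such that
\begin{align}
\norm{\hat\phi V_0-V_0\phi}\le\xi,\quad
\norm{QV_0-V_0}\le\xi,\quad
\norm{Q^\dag V_0-V_0}\le\xi,\quad
\norm{Q-V_0V_0^\dag}\le\theta.
\end{align}
\end{lemma}

\begin{proof}
Give $(x,y)\in\C^D\times\C^D$ the standard complex Gaussian measure.
For $R\in\Un(2D)$, let $\mathcal K_R$ be the unitary $f\mapsto f\circ R^{\mathsf T}$ on $L^2$.
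The linear functions $x^{\mathsf T}\psi+y^{\mathsf T}\psi'$ form an isometric copy of $\C^{2D}$, on which $\mathcal K_R$ acts as $R$.

Cut each real coordinate into $k$ intervals of equal measure, and let $P$ project on the functions that are constant on the resulting cells.
Below, $o(1)$ refers to $k\to\infty$ and is uniform in $R$.
On linear functions, $P=I+o(1)$.
In the basis of cells, $P\mathcal K_RP$ is doubly stochastic.
By Birkhoff's theorem, it is within $1/k$ of an average of $k'$ permutation matrices, for some $k'$ depending only on $k$ and $D$.
Take the first such tuple in a fixed order, and let $\hat R$ be its direct sum.
This is a permutation matrix on
\begin{align}
\FF:=\{x\text{-cells}\}\times\{y\text{-cells}\}\times\{1,\dots,k'\}.
\end{align}
Let $V':\C^{2D}\to\C^\FF$ be an isometry within $o(1)$ of the map that sends a linear function $f$ to $Pf\otimes u_{k'}$.
Then $V'^\dag\hat RV'=R+o(1)$.
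Since $R$ and $\hat R$ are unitary, this implies
\begin{align}
\label{eq:intertwine}
\hat RV'=V'R+o(1),\qquad \hat R^\dag V'=V'R^\dag+o(1).
\end{align}
Let $V_0$ be the restriction of $V'$ to the linear functions of $x$, and let $\hat\phi$ be the permutation assigned to $\phi\oplus I$.
This gives the first inequality for large $k$.

Next put $\mu=\sqrt\theta/2$ and, for $\omega\in\{\pm1,\pm\ii\}$,
\begin{align}
R_\omega:=\begin{pmatrix}\omega\mu&\sqrt{1-\mu^2}\\ \sqrt{1-\mu^2}&-\bar\omega\mu\end{pmatrix}\otimes I_D,
\qquad
L:=\frac1{4\mu}\sum_\omega\bar\omega\hat R_\omega,
\qquad Q:=ELE.
\end{align}
Here $E$ is the matrix of Lemma~\ref{lem:expanders}(b), with accuracy $\mu^3$, acting on the last two factors of $\FF$.
The sparsity of $Q$ depends only on $\theta$.
We have $\frac1{4\mu}\sum_\omega\bar\omega R_\omega=I_D\oplus0$ and $EV_0=V_0+o(1)$, so Eq.~\eqref{eq:intertwine} gives the second and third inequalities.

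Since $\norm L\le1/\mu$, replacing $E$ by exact averaging changes $Q$ by at most $2\mu^2$.
Up to $o(1)$, the result is the compression to step functions of $x$ of the operator
\begin{align}
(\mathcal Mf)(x)=\frac1{4\mu}\sum_\omega\bar\omega\,\mathbb E_y\,f\big(\omega\mu x+\sqrt{1-\mu^2}\,y\big).
\end{align}
By Mehler's formula, the expectation multiplies a complex Hermite polynomial of bidegree $(j,l)$ by $(\omega\mu)^j(\bar\omega\mu)^l$, and these polynomials form an orthogonal basis.
The eigenvalue of $\mathcal M$ is thus $\mu^{j+l-1}$ if $j-l\equiv1\pmod4$, and $0$ otherwise.
It equals $1$ on linear functions and is at most $\mu^2$ on their complement.
Hence $\norm{Q-V_0V_0^\dag}\le3\mu^2+o(1)\le\theta$.
\end{proof}

The third ingredient is a simulation of digital queries.
It relies on a combinatorial fact about a finite connected graph, with distance $d$ and girth greater than $16q$.
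A set of edges $S$ \emph{balances} an integer function on the vertices if that function sums to zero on every connected component formed by $S$, including isolated vertices.
For an integer function $n$ with total sum $1$, let $\ell_n(i)$ be the least size of a set that balances $n-\delta_i$, where $\delta_i$ is the indicator of the vertex $i$.
Define the \emph{anchor} $o(n)$ to be the first vertex, in a fixed order, that minimizes
\begin{align}
\Phi_n(v):=\max_j\,\big[d(v,j)-2\ell_n(j)\big].
\end{align}

\begin{lemma}[Stability of the anchor]
\label{lem:anchor}
Every vertex $i$ satisfies $d(o(n),i)\le3\ell_n(i)$.
If a single edge balances $n'-n$, and $\ell_n(i),\ell_{n'}(i)\le q$ for some $i$, then $d(o(n),o(n'))\le3$.
\end{lemma}

\begin{proof}
The union of sets balancing $n-\delta_i$ and $n-\delta_j$ balances $\delta_i-\delta_j$, so it connects $i$ to $j$.
With $t=\ell_n(i)$, this gives $\ell_n(j)\ge d(i,j)-t$ and hence $\Phi_n(i)\le t$.
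Therefore $d(o(n),i)-2t\le\Phi_n(o(n))\le t$, which is the first claim.

If $j$ attains the maximum in $\Phi_n(v)$, then $d(v,j)-2\ell_n(j)\ge d(v,i)-2t$.
The triangle inequality and the bound on $\ell_n(j)$ give $d(i,j)\le4t$.
For the second claim, both anchors and all maximizers thus lie in the ball of radius $4q$ around $i$.
By the girth assumption, this ball is a tree whose distances agree with $d$.

Let $o=o(n)$, let $v\ne o$ lie in the ball, and let $o^+$ be the neighbor of $o$ towards $v$.
A maximizer $j$ for $\Phi_n(o^+)$ lies on the side of $o$ of the edge $oo^+$, since otherwise $\Phi_n(o)>\Phi_n(o^+)$.
Using this $j$ in $\Phi_n(v)$ gives
\begin{align}
\Phi_n(v)\ge\Phi_n(o^+)+d(v,o^+)\ge\Phi_n(o)+d(v,o)-1.
\end{align}
Apply this with $v=o(n')$, and again with $n$ and $n'$ exchanged.
Since $|\ell_n-\ell_{n'}|\le1$, we have $|\Phi_n-\Phi_{n'}|\le2$.
Adding the two inequalities yields $2(d(o(n),o(n'))-1)\le4$.
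\end{proof}

Now take $B$ disjoint copies, called \emph{sheets}, of a Cayley graph from Lemma~\ref{lem:expanders}(a) with girth greater than $16q$.
Let $\VV$ be the set of all their vertices.
Label each edge $v\to a_jv$ by a unitary $U_j\in\Un(D)$ that costs at most one query to $U$.
Traversing the edge backwards contributes $U_j^{-1}$.
Choose independent Haar-random $g_v\in\Un(D)$ and put
\begin{align}
\label{eq:gauge}
\phi_{v\to a_jv}:=g_{a_jv}\,U_j\,g_v^{-1},
\qquad
V_g:=\frac1{\sqrt{|\VV|}}\sum_{v\in\VV}\ket v\otimes g_v.
\end{align}
We regard $b$ as a vector in $\C^D$.
An \emph{edge algorithm} starts with $M$ copies of $(\ket\bot-V_g\ket b)/\sqrt2$, where $\ket\bot$ is an extra basis state.
It makes $q$ queries $\sum_e\ketbra ee\otimes\mathcal O(\phi_e)$, where $\mathcal O$ is any fixed measurable unitary-valued function.
In particular, a query may return any number of digits of $\phi_e$.
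It outputs a state on $\C^c\otimes\C^\VV\otimes\C^D$.
Its \emph{decoded output} is obtained by measuring $v$, applying $g_v^{-1}$ to the last register, discarding $v$, and averaging over $g$.

\begin{lemma}[Simulation of digital queries]
\label{lem:gauge}
The decoded output of an edge algorithm can be prepared to within $O(M/\sqrt B)$ using $M$ calls to $\mathcal P_b$ and $O(q)$ queries to $U$.
The constants depend only on the degree of the graph.
\end{lemma}

\begin{proof}
The simulator runs the edge algorithm with all labels replaced by the identity, holds $g$ in superposition, and corrects the state after each query.

\emph{Purification.}
Regard the state of the edge algorithm as a function of $g$, that is, as a vector in $\mathcal A\otimes L^2(\Un(D)^\VV)$, where $\mathcal A$ is its workspace.
The part of the initial state in which two copies hold vertices of the same sheet has norm at most $M/\sqrt B$.
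We neglect this part and simulate the rest exactly.

A \emph{term of size $t$} is a function of the form
\begin{align}
\Psi_U[J,f,\psi](g):=f\big((\phi_e)_{e\in S}\big)\Big(\bigotimes_{i\in J}g_i\Big)\psi.
\end{align}
Here $J$ is a set of vertices in distinct sheets, called \emph{sources}, $S$ is a set of at most $t$ edges, and $\psi\in(\C^D)^{\otimes J}$.
The function $f$ is bounded and measurable, and its values are linear maps $(\C^D)^{\otimes J}\to\mathcal A$.
The state after $t$ queries lies in the closed span $\mathcal H_U^t$ of these terms.
Write $\Psi_1$ and $\mathcal H_1^t$ for the same objects with all labels equal to the identity.
The spaces $\mathcal H_1^t$ do not depend on the input.

For $n\in\Z^\VV$, let $\Pi_n$ project on the functions of \emph{charge} $n$, namely those multiplied by $\exp(\ii\sum_vn_v\alpha_v)$ under $g_v\mapsto\e^{\ii\alpha_v}g_v$.
Averaging over the phases $\alpha_v$ shows that $\Pi_n\Psi_U[J,f,\psi]=\Psi_U[J,f_n,\psi]$.
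The function $f_n$ depends on the same edges as $f$ and is independent of $U$ and $\psi$.
It vanishes unless $S$ balances $n-\sum_{i\in J}\delta_i$.
Thus the sheets containing a source are exactly those of total charge $1$, and the charge determines an anchor in each of them.
For $t\le q$, Lemma~\ref{lem:anchor} places this anchor $o_i$ within distance $3q$ of the source $i$.

\emph{Change of frame.}
For nearby vertices, let $w(v\leftarrow i)$ be the ordered product of the labels along the shortest path from $i$ to $v$.
On terms of charge $n$ and size at most $q$, define
\begin{align}
\label{eq:frame}
\Lambda\,\Psi_U[J,f_n,\psi]:=\Psi_1\Big[J,f_n,\Big(\bigotimes_{i\in J}w(o_i\leftarrow i)\Big)\psi\Big].
\end{align}
We claim that $\Lambda$ preserves inner products.
Terms of different charges are orthogonal on both sides, so take two terms of the same charge.
They have the same anchors.
Form the union of their two edge sets and the shortest paths from their sources to the anchors.
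It has at most $8q$ edges in each sheet, so it is a forest.

We can therefore choose $k_v\in\Un(D)$ with $k_{a_jv}=U_jk_v$ on every edge of the forest and $k_o=I$ at every anchor.
The substitution $g_v\mapsto g_vk_v^{-1}$ preserves Haar measure.
It replaces every label in the forest by the identity, and it replaces $g_i$ by $g_i\,w(o_i\leftarrow i)$ at each source.
It thus carries both terms to their images under $\Lambda$, which proves the claim.

Consequently, $\Lambda$ extends to a unitary from $\mathcal H_U^t$ onto $\mathcal H_1^t$ for each $t\le q$.
It commutes with operators on $\mathcal A$.
It fixes the initial state, because anchors and sources coincide when $S$ is empty.
The simulator maintains $\Lambda$ applied to the true state, and it remains to implement the queries and the decoding.

\emph{Queries.}
Let $\Un(D)$ act by multiplying all the $g_v$ of one sheet on the right by a common matrix $k$.
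When the labels are trivial, this leaves every $\phi_e$ unchanged.
On a term $\Psi_1$ with a source in that sheet, it applies $k$ to the corresponding factor of $\psi$.
Such terms therefore lie in the isotypic subspace of the defining representation.
This subspace has a fixed factorization $\mathcal N\otimes\C^D$ in which the action is $I\otimes k$.
We call its second factor the \emph{data register} of the sheet.
The simulator can apply a product of $l$ labels to this register with at most $l$ queries.

Consider a query to the edge $e$, applied to a term of charge $n$ and size less than $q$.
It produces terms of charges $n'$ such that $e$ balances $n'-n$.
Only the anchor in the sheet of $e$ can move, and by Lemma~\ref{lem:anchor} it moves from $o$ to some $o'$ with $d(o,o')\le3$.
The paths among $o$, $o'$ and the source $i$ lie in a tree, so $w(o'\leftarrow i)=w(o'\leftarrow o)\,w(o\leftarrow i)$.

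Let $P_v$ project on the charges for which the sheet of $e$ has total charge $1$ and anchor $v$.
Let $P_\varnothing$ project on those for which it has total charge $0$.
By Eq.~\eqref{eq:frame}, the query conjugated by $\Lambda$ acts on $\mathcal H_1^{q-1}$, for address $e$, as
\begin{align}
\label{eq:rotated}
\mathcal O_1P_\varnothing+\sum_{\pi}w_\pi\sum_vP_{\pi v}\,\mathcal O_1\,P_v.
\end{align}
Here $\mathcal O_1$ is the query with trivial labels, $\pi$ runs over the reduced words of length at most $3$ in the generators, and $w_\pi$ applies the labels of $\pi$ to the data register.

Each inner sum is independent of the input.
It has norm at most $1$, because $v\mapsto\pi v$ is a bijection.
Hence Eq.~\eqref{eq:rotated}, controlled on $e$, is a sum of $O(1)$ contractions, each of which can be block-encoded with at most three queries.
The sum is an isometry on the known subspace $\mathcal H_1^{q-1}$.
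Linear combination of unitaries followed by oblivious amplitude amplification~\cite{GSLW} implements it exactly on that subspace with $O(1)$ queries.

\emph{Decoding.}
The expectation of an observable $Y$ in the decoded output is that of $\sum_v\ketbra vv\otimes g_vYg_v^{-1}$ in the final state, where $g_v$ acts on $\C^D$.
This operator preserves the charge, so we may first measure $n$ and $v$.
If the sheet of $v$ has an anchor $o$ with $d(o,v)\le5q$, the simulator applies $w(v\leftarrow o)$ to its data register, using at most $5q$ queries.
In all cases it then applies $g_v^{-1}$ to the output, which requires no query.

To verify this, take two terms with the measured $n$ and $v$, and repeat the substitution above with $k_v=I$, so that $g_vYg_v^{-1}$ is unchanged.
If $d(o,v)\le5q$, add the shortest path from $o$ to $v$ to the forest, which then has at most $13q$ edges in this sheet.
Imposing $k_v=I$ in place of $k_o=I$ produces exactly the additional factor $w(v\leftarrow o)$.
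Otherwise $v$ is not connected to an anchor in the forest, since every vertex connected to an anchor is within distance $3q+2q$ of it.
We may then impose $k_v=I$ along with the earlier conditions.
In both cases the true and simulated matrix elements agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a sparse algorithm solves $\PP$ with $T$ queries and at most $M_0$ calls to the state-preparation oracle.
Let $U\in\Un(D)$ block-encode $H$, and let $\iota$ be the inclusion of the space of $H$ into $\C^D$.
We construct a random sparse extension of $(H,b)$ and simulate the algorithm on it.

\emph{The sparse instance.}
With $R=2\iota\iota^\dag-I$, we have
\begin{align}
\label{eq:six}
\iota(H-\lambda I)\iota^\dag=\frac12(U+RU+UR+RUR)-\frac\lambda2(I+R)=:\sum_{j=1}^6c_jU_j,
\qquad\sum_j|c_j|\le3.
\end{align}
Use these six unitaries as the first six labels in Eq.~\eqref{eq:gauge}, and set $U_j=I$ for $j>6$.
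Let $\Sigma=\{a_j^{\pm1}:j>6\}$ and $\theta=\tau/6$.
Fix the prime $p>11$ so that $(2\sqrt p+12)/(p-11)\le\theta$.
Then the average $\bar E$ of the permutation matrices $a\in\Sigma$ on $\C^\VV$ has norm at most $\theta$ on the complement of the vectors that are constant on each sheet.
The girth and the number of sheets are chosen below.

Take $V_0$ and $Q$ from Lemma~\ref{lem:gauss} and $E_m$ from Lemma~\ref{lem:expanders}(b), both with accuracy $\theta$.
For a vertex $v$ and a word $t=a_ja$ with $j\le6$ and $a\in\Sigma$, let $\sigma_{v,t}$ be the product of the permutations $\hat\phi_e^{\pm1}$ along the path $v\to av\to tv$.
Choose independent uniform $r_{v,t}\in\Z_m$, and let $\mathsf C$ be the cyclic shift on $\C^m$.
On $\C^\VV\otimes\C^m\otimes\C^\FF$, define
\begin{align}
P_t&:=\sum_v\ketbra{tv}{v}\otimes\mathsf C^{r_{v,t}}\otimes\sigma_{v,t},\\
\label{eq:lift}
A&:=\lambda I+\Big(\frac1{|\Sigma|}\sum_{j=1}^6\sum_{a\in\Sigma}c_jP_{a_ja}\Big)(I\otimes E_m\otimes Q).
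\end{align}
Adjoin one basis state $\ket\bot$ on which $A$ acts as $\lambda$.

Let $V_1$ be the fixed isometry $\ket v\ket\psi\mapsto\ket v\ket{u_m}V_0\ket\psi$, and put
\begin{align}
V_2:=V_1\sum_v\ketbra vv\otimes g_v,\qquad V:=V_1V_g\,\iota.
\end{align}
For $t=a_ja$, Lemma~\ref{lem:gauss} gives $\sigma_{v,t}V_0g_v=V_0g_{tv}U_j+O(\xi)$.
Hence $P_tV_2=V_2(t\otimes U_j)+O(\xi)$, and unitarity gives the same relation for the adjoints.
The matrix $I\otimes E_m\otimes Q$ and its adjoint fix the range of $V_2$ up to $\xi$, and this matrix is within $2\theta$ of $V_2V_2^\dag$.
It follows that
\begin{align}
A-\lambda I=V_2\Big(\sum_{j=1}^6c_j\,a_j\bar E\otimes U_j\Big)V_2^\dag+Z_1+O(\xi),
\end{align}
where $Z_1$ acts on the complement of the range of $V_2$ and $\norm{Z_1}\le6\theta=\tau$.
On vectors that are constant on each sheet, the sum in parentheses is the direct sum of $B$ copies of Eq.~\eqref{eq:six}.
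It also preserves their complement, where its norm is at most $3\theta$.

Therefore $(A,Vb)$ is an $O(\xi)$-extension of $(H,b)$ for all values of $g$ and $r$.
For a Hermitian problem we replace $A$ by $(A+A^\dag)/2$.
We also round its entries to sufficiently many bits.
Both operations preserve the conclusion.

\emph{The simulation.}
Encode each $\sigma_{v,t}$ by a non-zero bit string, and form $X$ as in Lemma~\ref{lem:search}.
Appendix~\ref{app:oracle} implements sparse access to $A$ with lists of length at most $s_2m$, using $O(1)$ queries to $X$ per call, where $s_2$ depends only on $\tau$.
Take $s_0=2s_2$ and $m=\lfloor s/s_2\rfloor$.

As the oracle preparing $Vb$ from $\ket\bot$, use the reflection $I-2\ketbra\chi\chi$ with $\ket\chi=(\ket\bot-V\ket b)/\sqrt2$.
Following Ref.~\cite{JLS}, replace each call by the reflection that negates the symmetric subspace of the target register and a fixed supply of $M$ copies of $\ket\chi$.
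This is exact on the target $\ket\chi$ and has error $2/\sqrt{M+1}$ on orthogonal targets.
Taking $M=O(M_0^2/\eta^2)$ makes the total error at most $\eta/4$.

The initial state now depends on $g$ but not on $r$.
Lemma~\ref{lem:search}, with error $\eta/4$, replaces the queries to $X$ by queries to $\sigma$.
Each of these takes four edge queries.
After appending a fixed channel that inverts $V_1$ on its range, we have an edge algorithm with
\begin{align}
q=O\big(T/\sqrt s+\log(1/\eta)\big).
\end{align}
Neither $q$ nor $M$ depends on the girth, $B$, $D$ or $\xi$.
We may thus choose the girth greater than $16q$, and $B$ so large that Lemma~\ref{lem:gauge} has error at most $\eta/4$.
Finally, append a fixed channel that inverts $\iota$ on its range.

The result is an algorithm with $O(q)$ queries to $U$ and $M$ calls to $\mathcal P_b$.
Its output is within $3\eta/4$ of an average of outputs of the sparse algorithm on $O(\xi)$-extensions, each followed by a decoder.
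For every allowed $(H,b)$ and all sufficiently small $\xi$, Definition~\ref{def:invariant} and convexity place this average within $\eta/4$ of the acceptable set.
In each fixed dimension, take a limit point of these algorithms as $\xi\to0$.
It has the same query counts and error at most $\eta$ on every allowed instance.
\end{proof}

As a check, take QLS and $\eta=\epsilon^2$.
The block-encoding bound $\Omega(\kappa\log(1/\epsilon))$~\cite{Costa,Mori} becomes $\Omega(\kappa\sqrt s\log(1/\epsilon))$ for large $\kappa$.
This recovers the bound of Refs.~\cite{Patel,BHK}, although their instances have the additional feature that $b$ is known.

\section{Tight bounds for matrix functions}
\label{sec:functions}

Here we determine the dependence on sparsity for general matrix functions.
We assume $s\ge s_0$, and constants may depend on $\tau$.

Let $\mathcal S\subseteq(-1,1)$ be an open set containing $[\lambda-\tau,\lambda+\tau]$, and let $f:\mathcal S\to\C$ be continuous with $|f|\le1$.
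Let $T_s(f,\epsilon)$ be the least number of sparse queries in a unitary circuit whose top-left block is within $\epsilon$ of $f(A)$, for all $s$-sparse Hermitian $A$ with spectrum in $\mathcal S$.
Let $\deg_\epsilon(f)$ be the least degree of a polynomial $p$ with $|p-f|\le\epsilon$ on $\mathcal S$ and $|p|\le1$ on $[-2,2]$.

\begin{theorem}[Tight bound for applying a function]
\label{thm:apply}
For $0<\epsilon\le1/2$,
\begin{align}
\deg_{2\epsilon}(f)=O\Big(\frac{T_s(f,\epsilon)}{\sqrt s}+\log\frac1\epsilon\Big),
\qquad
\frac{T_s(f,\epsilon)}{\sqrt s}=O\Big(\deg_{\epsilon/2}(f)+\log\frac1\epsilon\Big).
\end{align}
\end{theorem}

\begin{proof}
If $|p|\le1$ on $[-2,2]$, qubitization and generalized quantum signal processing~\cite{LC19,MW} give a circuit with top-left block $p(A)$ using $O(\deg p)$ calls to $U_A$.
Theorem~\ref{thm:upper} gives the second relation.

For the first, consider the problem of preparing a qubit state $\rho$ with $|2\rho_{10}-\bra bf(A)\ket b|\le\epsilon$.
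The Hadamard test solves it with $T_s(f,\epsilon)$ sparse queries.
The problem is basis-independent, because for small $\xi$ the spectra of all $\xi$-extensions of an instance lie in one compact subset of $\mathcal S$, where $f$ is a uniform limit of polynomials.
By Theorem~\ref{thm:lower}, accuracy $2\epsilon$ is achieved with $q=O(T_s(f,\epsilon)/\sqrt s+\log(1/\epsilon))$ block-encoding queries.

Run this algorithm with $N=1$ and with $U$ the plane rotation by $\vartheta$, which encodes $2\cos\vartheta$.
Then $2\rho_{10}$ is a trigonometric polynomial of degree at most $2q$, bounded by $1$ for every $\vartheta$.
Its even part is $p(2\cos\vartheta)$ for a polynomial $p$ that witnesses $\deg_{2\epsilon}(f)\le2q$.
\end{proof}

For example, imaginary-time evolution $f(x)=\e^{-\beta x}/2$ on $(0,1)$ has $T_s(f,\epsilon)=\Theta(\beta\sqrt s\log(1/\epsilon))$ for large $\beta$ and small $\epsilon$.
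The upper bound on the degree follows from Ref.~\cite[Corollary 66]{GSLW}.
Conversely, $|p-f|$ is at most $\epsilon$ on $[0,1/\beta]$ and at least $1$ at $-2/\beta$.
By Bernstein's growth inequality it is at most $\exp(O(1+\deg p/\beta))$ on the disc $|z|\le4/\beta$.
The two-constants theorem then gives $\deg p=\Omega(\beta\log(1/\epsilon))$.

We turn to estimation, where the matrix need not be Hermitian.
Let $\mathcal D$ be a set of matrices of norm at most $1$ that is closed under unitary conjugation, direct sums and direct summands.
Assume that for each $H\in\mathcal D$ there is $\xi>0$ such that the matrices of all its $\xi$-extensions lie in $\mathcal D$, with the same convention as before for Hermitian matrices.
Let $F$ assign to each $A\in\mathcal D$ a matrix of the same size, respecting unitary conjugation and direct sums.
Its \emph{operator modulus of continuity} is
\begin{align}
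\omega(\delta):=\sup\big\{\norm{F(A)-F(A')}:A,A'\in\mathcal D,\ \norm{A-A'}\le\delta\big\},
\end{align}
and we assume $\omega(\delta)\to0$ as $\delta\to0$.

\begin{theorem}[Tight bound for estimating a function]
\label{thm:estimate}
Let $T$ be the sparse query complexity of estimating $\bra bF(A)\ket b$ to additive error $\epsilon$ with probability $2/3$, for $A\in\mathcal D$, and let $0<\delta\le1$.
If $\omega(\delta)>4\epsilon$, then $T+\sqrt s=\Omega(\sqrt s/\delta)$.
If $\omega(\delta)<\epsilon/4$, then $T=O(\sqrt s/\delta)$.
\end{theorem}

\begin{proof}
The Taylor coefficients of $h$ in Eq.~\eqref{eq:UA} satisfy $\sum_jj|h_j|=1/2+1/\sqrt{12}<1$.
For contractions $Y$ and $Y'$, it follows that
\begin{align}
\label{eq:lip}
\norm{h(Y)-h(Y')}\le\norm{Y-Y'},\qquad\norm{[h(Y),A]}\le\norm{[Y,A]}.
\end{align}

Suppose $\omega(\delta)>4\epsilon$.
The numerical radius is at least half the norm, so there are $H,H'\in\mathcal D$ and $b$ with $\norm{H-H'}\le\delta$ such that $\bra bF(H)\ket b$ and $\bra bF(H')\ket b$ differ by more than $2\epsilon$.
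Take sufficiently small open discs around these two values.
Deciding which disc contains $\bra bF(A)\ket b$, promised that one does, is a basis-independent problem that the estimator solves.
By Theorem~\ref{thm:lower} with $\eta=1/12$, the oracles $U_H$ and $U_{H'}$ can be distinguished with constant bias in $O(T/\sqrt s+1)$ queries.
They are within $\delta$ by Eq.~\eqref{eq:lip}, so the hybrid argument requires $\Omega(1/\delta)$ queries.

Now suppose $\omega:=\omega(\delta)<\epsilon/4$.
We first pass from differences to commutators, as in Ref.~\cite{AP}.
Let $\Gamma$ be a Hermitian contraction with $\norm{[\Gamma,A]}\le\delta$, and let $W$ be the unitary $h(\ii\Gamma)$.
By Eq.~\eqref{eq:lip}, $\norm{WAW^\dag-A}\le\delta$, so $\norm{[W^{\pm1},F(A)]}\le\omega$.
Since $\Gamma=\ii(W-W^\dag)$, rescaling gives, for every Hermitian $\Gamma$,
\begin{align}
\label{eq:commutator}
\norm{[\Gamma,F(A)]}\le2\omega\max\big\{\norm\Gamma,\ \norm{[\Gamma,A]}/\delta\big\}.
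\end{align}

We work in the block-encoding model.
Conjugating the oracle by $\mathcal P_b$, we may assume that $b$ is a fixed basis vector.
Consider deciding whether $\varphi:=\operatorname{Re}\bra bF(A)\ket b$ is at most $t$ or at least $t+\Delta$, where $\Delta>2\omega$.
By compactness, it suffices to treat finite families of oracles $U_x$, encoding matrices $A_x$.
The adversary theorem for unitary oracles~\cite{Belovs} bounds the query complexity by $O(\max_\Gamma1/\beta_\Gamma)$, where
\begin{align}
\beta_\Gamma:=\norm[\Big]{\Big[\Gamma\otimes I,\bigoplus_xU_x\Big]}
\end{align}
and $\Gamma$ ranges over Hermitian matrices of norm $1$ that vanish on pairs with the same answer.

For such $\Gamma$, the identity $1/y=\int_0^\infty\e^{-uy}\,du$, applied to $y=\varphi_x-\varphi_{x'}\ge\Delta$, gives $\norm{[\Gamma,\operatorname{diag}(\varphi_x)]}\ge\Delta$.
Apply Eq.~\eqref{eq:commutator} to $\Gamma\otimes I$ and $\bigoplus_xA_x$, compress to the vectors $\ket x\ket b$, and take the real part of the diagonal matrix.
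This yields $\Delta\le2\omega\max\{1,2\beta_\Gamma/\delta\}$, and hence
\begin{align}
\beta_\Gamma\ge\frac{\delta\Delta}{4\omega}\ge\frac{\delta\Delta}{\epsilon}.
\end{align}
The decision therefore takes $O(1+\epsilon/(\delta\Delta))$ queries.
As $\beta_\Gamma\le2$, all values of $\varphi$ lie in a known interval of length $2\epsilon/\delta$.

A test with gap $\Delta$ shrinks an interval of length $3\Delta$ to one of length $2\Delta$.
Use the gaps $\Delta_j=(3/2)^j\epsilon/2$ in decreasing order, from $j=O(\log(2/\delta))$ to $j=0$, and repeat the $j$-th test $O(j+1)$ times.
With probability at least $0.95$, this finds $\varphi$ to within $\epsilon/2$ using $O(1/\delta)$ queries.
Treat the imaginary part in the same way, and apply Theorem~\ref{thm:upper} with $\eta=0.1$.
\end{proof}

Perturbation bounds from matrix analysis thus translate directly into query complexities.
Table~\ref{tab:examples} gives five examples.
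The moduli in the first four rows are attained by scalars up to constants.
Their upper bounds follow from the resolvent identity for $A^{-1}$, Duhamel's formula for $\e^{tA}$, and operator monotonicity for $\log A$ and $A^\alpha$.
The last row uses the sharp estimate of Aleksandrov and Peller~\cite{AP}, whose doubly logarithmic factor arises only for non-commuting matrices.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
$F(A)$ & Domain & $\omega(\delta)$ & Sparse queries\\
\midrule
$A^{-1}$ & singular values in $(1/\kappa,1)$ & $\kappa^2\delta$ & $\sqrt s\,\kappa^2/\epsilon$\\
$\e^{tA}$ & $\norm A<1$, $A+A^\dag\prec0$ & $t\delta$ & $\sqrt s\,t/\epsilon$\\
$\log A$ & $I/\kappa\prec A\prec I$ & $\kappa\delta$ & $\sqrt s\,\kappa/\epsilon$\\
$A^\alpha$ & $0\prec A\prec I$ & $\delta^\alpha$ & $\sqrt s\,\epsilon^{-1/\alpha}$\\
$|A|$ & $-I\prec A\prec I$ & $\delta\log\log(1/\delta)$ & $\sqrt s\,\epsilon^{-1}\log\log(1/\epsilon)$\\
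\bottomrule
\end{tabular}
\caption{Complexity of estimating $\bra bF(A)\ket b$ to a sufficiently small additive error $\epsilon$. The last two columns are tight up to constant factors, for small $\delta$, $\kappa\ge2$, $t\ge1$ and fixed $0<\alpha<1$.}
\label{tab:examples}
\end{table}

\section{Discussion}
\label{sec:discussion}

For basis-independent problems, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that sparsity contributes a factor of $\sqrt s$ to the worst-case query complexity, up to an additive $O(\sqrt s\log(1/\eta))$.
Within this accuracy, access to the digits of the entries gives no further advantage.

Neither the assumption on $s$ nor the one on $b$ can be dropped from Theorem~\ref{thm:lower}.
Positive-definite systems have complexity $\Theta(\kappa+\sqrt\kappa\log(1/\epsilon))$ for $s=3$, but $\Theta(\kappa\sqrt s\log(1/\epsilon))$ for $s\ge4$~\cite{DF}.
As for $b$, consider estimating $y$ to error $\epsilon$ under the promise $\norm{Ab-yb}<\epsilon/2$.
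This basis-independent problem needs $\Omega(1/\epsilon)$ block-encoding queries.
If $b$ is known classically, one can sample $i$ with probability $|b_i|^2$ and return $(Ab)_i/b_i$.
By Markov's inequality this succeeds with probability at least $3/4$, using $O(s)$ queries for any $\epsilon$.
It would be useful to know which problems admit the transfer with a known vector $b$.

Our extensions have dimension at least exponential in $D$ and $q$, so the lower bound says nothing about small matrices.
The theorems also leave open the precise complexity when $\Qb$ is smaller than $\log(1/\eta)$, as happens for short-time Hamiltonian simulation.
Finally, we have counted only queries, and we do not know whether the estimator of Theorem~\ref{thm:estimate} can be made gate-efficient in general.

\appendix

\section{Proof of Lemma~\ref{lem:compile}}
\label{app:compile}

\begin{proof}
Let $k=\lceil2\e/\zeta\rceil$, let $l\ge1$ be an integer, and put $L=2kl$.
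Choose $\mathsf S$ whose transfer function agrees with $G=\sum_jG_jz^j$ modulo $z^L$.
On $(\C^L\otimes\mathcal H)\oplus\mathcal L$, perform the following steps for $j=0,\dots,L-1$: apply $W$ to $\mathcal L$, and then apply $\mathsf S$ to $(\ket j\otimes\mathcal H)\oplus\mathcal L$.
By Eq.~\eqref{eq:transfer}, the input $\sum_j\ket j\psi_j$ produces the component $\sum_{i\le j}G_{j-i}\psi_i$ at clock value $j$.

Take $\psi_j=\beta_j\psi$, where
\begin{align}
\sum_j\beta_jz^j=\frac{p(z)}{1-z},\qquad p(z):=\Big(\frac{1-z^k}{k(1-z)}\Big)^l.
\end{align}
The coefficients of $p$ form a probability distribution, so $0\le\beta_j\le1$.
The output at clock value $j$ is $N_j\psi$, where $N_j$ is the coefficient of $z^j$ in $G(z)p(z)/(1-z)$.

Let $\mathcal C$ be the boundary of the union of the unit disc and the disc $|z-1|\le\zeta$, with its arc on the unit circle approached from inside.
The residue theorem gives
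\begin{align}
N_j-G(1)=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{G(z)p(z)}{(1-z)z^{j+1}}\,dz.
\end{align}
On $\mathcal C$ we have $|z|\ge1$ and $|z-1|\ge\zeta$.
For $j\ge kl$, this implies
\begin{align}
|p(z)z^{-j}|\le\Big(\frac2{k|z-1|}\Big)^l\le\e^{-l}\frac\zeta{|z-1|}.
\end{align}
Since $\oint_{\mathcal C}\zeta|z-1|^{-2}|dz|=O(1)$, we obtain $\norm{N_j-G(1)}=O(\e^{\alpha-l})$.

Prepare the clock with amplitudes $\beta_j/\sqrt{2L}$, placing the remaining amplitude on an orthogonal flag.
At the end, project it on the uniform superposition of $L/2\le j<L$.
The resulting block is $G(1)/2+O(\e^{\alpha-l})$.
One round of robust oblivious amplitude amplification~\cite{GSLW} implements $G(1)$ to error $O(\e^{(\alpha-l)/2})$ with $3L$ uses of $W$ and $\mathsf S$.
Taking $l=\lceil\alpha\rceil+O(\log(1/\eta))$ proves the lemma.
\end{proof}

\section{Construction of the sparse oracles}
\label{app:oracle}

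We implement sparse access to the matrix in Eq.~\eqref{eq:lift} from the string $X$, whose entry $X_{(v,t),r}$ is $\sigma_{v,t}$ if $r=r_{v,t}$ and $0$ otherwise.
All constants depend only on $\tau$.
The row and column of $\ket\bot$ are known.

Divide the rest of $A-\lambda I$ into $\FF\times\FF$ submatrices, indexed by pairs of elements $\beta=(v,y)$ of $\VV\times\Z_m$.
The submatrix in position $((v',y'),(v,y))$ is
\begin{align}
\frac1{|\Sigma|}\sum_{t=a_ja:\ tv=v'}c_j\,(E_m)_{y'-r_{v,t},\,y}\;\sigma_{v,t}\,Q.
\end{align}
It vanishes unless $v'=tv$ for one of $O(1)$ words $t$.
Each row and column of $A$ therefore meets $O(m)$ candidate submatrices, including the diagonal one, at known positions.

To find a submatrix, query $X_{(v,t),\,y'-y''}$ for each relevant $t$ and each of the $O(1)$ values $y''$ with $(E_m)_{y'',y}\ne0$.
This determines it completely with $O(1)$ queries.
Each submatrix is $s_3$-sparse for a constant $s_3$.
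These statements remain true after taking the Hermitian part and rounding.

The value oracle computes the relevant submatrix, copies out the requested entry, and uncomputes.

For the position oracle in row $(\beta,k)$, first apply a fixed permutation that sends the initial list indices to the pairs $(\beta',k')$, where $\beta'$ is a candidate and $k'$ is among the first $s_3$ elements of $\FF$.
Next compute the submatrix $(\beta,\beta')$.
Apply to $k'$ a permutation of $\FF$, determined by this submatrix and $k$, that sends the first $s_3$ elements onto a set containing all non-zero columns of row $k$.
Finally uncompute the submatrix, which is possible because $\beta$ and $\beta'$ have not changed.

This implements the in-place position oracle with $O(1)$ queries to $X$, and all non-zero entries appear among the first $s_2m$ list indices for a constant $s_2$.
The oracles for $A^\dag$ are constructed in the same way.

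\end{document}
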